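# SHARP THRESHOLDS FOR BLOCK PSEUDOCONTRACTING ITERATIONS ON INCONSISTENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Su's pseudocontracting iteration

$$x_i=x_{i-1}-\omega\frac{\|r\|^2}{\|R_{j_i}r\|^2}R_{j_i}r,\qquad r=R_{j_i}^Tx_{i-1}-f_{j_i},$$

and its asynchronous version, when each block $R_j^Tx=f_j$ is solvable but the whole system need not be. For $0<\omega<2$ the iterates are bounded in any order. The cyclic sequential iteration tends to a limit cycle for all such systems with block condition numbers at most $\kappa$ if and only if $\kappa\le\kappa_*(\omega)$, where $\kappa_*$ is given in closed form. Above this threshold, one sweep of a suitable system imitates any prescribed $C^1$ map on a ball, and the dynamics can have positive entropy. The condition is also sufficient for the asynchronous version. For relaxation parameters that tend to zero with divergent sum, the exact threshold for convergence is $1+\sqrt2$. This holds for the cyclic sequential and cyclic asynchronous iterations and, with square summable parameters, for the randomized iteration.

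## §1. Introduction

Let a real linear system

$$Rx=f,\qquad R\in\mathbb R^{n\times m},\tag{1.1}$$

be divided into nonzero, possibly overlapping, blocks of equations $R_j^Tx=f_j$, $j=1,\dots,p$. **We assume throughout that each block has a solution $a_j$.** This holds for every $f$ if the equations within each block are independent. We do not assume that (1.1) is consistent, since measured data seldom are. Let $\kappa_j$ be the ratio of the largest to the smallest nonzero singular value of $R_j$.

To avoid solving a system with $R_j^TR_j$ at each step, Su [1] used the maps

$$Q_j(x)=x-\omega g_j(x),\qquad g_j(x)=\frac{\|R_j^Tx-f_j\|^2}{\|R_j(R_j^Tx-f_j)\|^2}\,R_j(R_j^Tx-f_j),\tag{1.2}$$

with $g_j(x)=0$ if the residual vanishes. For consistent systems, [1] proves convergence of the sequential iteration and of an asynchronous iteration modelled on [2]. The same step is the adaptive step of Necoara's block Kaczmarz method [3], and the stochastic Polyak step [4] for least squares.

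What do these algorithms do if (1.1) is inconsistent? For the linear Kaczmarz and block Kaczmarz methods there are three classical answers. The iterates are bounded in any order [5], [6]. In cyclic order they tend to a limit cycle [7], [8]. As $\omega\to0$, this cycle shrinks to a weighted least squares solution [9].

Less is known for the nonlinear step (1.2). Randomized versions reach a neighbourhood of the solution in expectation [4]. Orvieto et al. [10] showed that decreasing $\omega$ leaves a bias, and modified the step to remove it. The negative results in [11] include cycles caused by underestimating the optimal value, which here would correspond to an unsolvable block. Nonexpansiveness of such maps is discussed in [12]. We know of no earlier criterion for the iteration with (1.2) to have a limit or a limit cycle.

A small example shows that a condition is needed. Take unknowns $(u,w)$, the blocks $\{u=0,\ \kappa w=0\}$ and $\{u=1\}$, and $\omega=1$. On the line $u=1$, a sweep maps $s=\kappa^2w$ to $-(\kappa^2-1)s/(1+s^2)$. Its only fixed point is repelling if $\kappa>\sqrt2$.

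We show that boundedness always survives, and that the other two classical results are governed by

$$\kappa_*(\omega)=\begin{cases}\sqrt{1-\omega}+\sqrt{2-\omega},&0\le\omega\le 2/3,\\[2pt] \sqrt{2/\omega},&2/3\le\omega<2.\end{cases}\tag{1.3}$$

Section 2 contains the results on the maps and their products. In Section 3 we apply them to the algorithms with fixed $\omega$, and prove that (1.3) is sharp for the sequential algorithm. In Section 4 we prove that $\kappa_*(0)=1+\sqrt2$ is sharp under strong underrelaxation. Sharpness always refers to the worst case over all systems with a given bound on the $\kappa_j$.

## §2. Block Pseudocontracting Iterations

All norms are Euclidean unless stated otherwise. $N(R)$ is the nullspace of $R$, and $\Pi_W$ is the orthogonal projection onto $W$. Fix one block, and write $A=R_jR_j^T$, $\kappa=\kappa_j$, $V$ for the range of $A$, and $\Pi=\Pi_V$. Then $g_j(x)=g(x-a_j)$, where

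$$g(z)=\beta Az,\qquad \beta=z^TAz/\|Az\|^2 .$$

The matrix $I-\omega\beta A$ is the pseudocontracting matrix of [1]. We have

$$g(z)=g(\Pi z)\in V,\qquad g(tz)=tg(z)\ \ (t\in\mathbb R),\qquad z^Tg(z)=\|g(z)\|^2\ge\|\Pi z\|^2/\kappa^2.\tag{2.1}$$

Hence, for $0<\omega<2$ (cf. [1, Theorem 2.4]),

$$\|\Pi(z-\omega g(z))\|\le\gamma\|\Pi z\|,\qquad \gamma^2=1-\omega(2-\omega)/\kappa^2<1.\tag{2.2}$$

For $Az\ne0$ the Jacobian of $g$ is

$$J(z)=\beta A+2\hat g\hat g^T(I-\beta A),\qquad \hat g=Az/\|Az\|.\tag{2.3}$$

It is bounded, so $g$ is Lipschitz continuous. Also $J(tz)=J(z)$ for $t\neq0$, and $J(z)z=g(z)$. Put

$$\Phi(z,v)=2v^TJ(z)v-\omega\|J(z)v\|^2,$$

so that $\|(I-\omega J(z))v\|^2=\|v\|^2-\omega\Phi(z,v)$.

**Theorem 2.1.** *Let $0\le\omega<2$.*

(a) *If $\kappa\le\kappa_*(\omega)$ and $\Pi(x-y)\ne0$, then*

$$2(x-y)^T(g(x)-g(y))>\omega\|g(x)-g(y)\|^2.\tag{2.4}$$

(b) *If $\kappa>\kappa_*(\omega)$, there are linearly independent $z,v\in V$ with $\Phi(z,v)<0$.*

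*In particular, for $\omega>0$, the map $Q_j$ is nonexpansive if and only if $\kappa_j\le\kappa_*(\omega)$.*

*Proof.* We work in $V$. If $\dim V=1$, then $g$ is the identity and the claim is clear, so let $\dim V\ge2$. Scaling $A$ does not change $g$, so let its extreme eigenvalues be $1$ and $\kappa^2$.

Scale $z\neq0$ so that $r=A^{1/2}z$ is a unit vector. Put $\mu=r^TAr$ and $s=r-Ar/\mu$. Then $s\perp r$, and (2.3) gives

$$J=\mu^{-1}A^{1/2}(I+2rs^T)A^{1/2},\qquad J^{-1}=\mu A^{-1/2}(I-2rs^T)A^{-1/2}.$$

Define $u$ by $Jv=A^{1/2}u$, and scale $v\ne0$ so that $\|u\|=1$. Every pair of unit vectors $r,u$ arises in this way. Write $u=cr+te$, where $e\perp r$ is a unit vector and $c^2+t^2=1$. Then

$$\Phi(z,v)=(2-4c^2)\,r^TAr+4c\,u^TAr-\omega\,u^TAu=\operatorname{tr}(AM).$$

Here $M$ vanishes on $\{r,e\}^\perp$, and in the basis $r,e$ it is

$$M=\begin{bmatrix}2-\omega c^2&(2-\omega)ct\\(2-\omega)ct&-\omega t^2\end{bmatrix}.$$

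This matrix has trace $2-\omega$ and nonpositive determinant. Its eigenvalues are therefore $2-\omega+\nu$ and $-\nu$, where $\nu\ge0$ and

$$\nu(\nu+2-\omega)=-\det M=t^2\big(2(2-\omega)-4(1-\omega)t^2\big).$$

The maximum of the right side over $0\le t^2\le1$ is $(2-\omega)^2/(4(1-\omega))$ if $\omega\le2/3$, and $2\omega$ if $\omega\ge2/3$. In both cases it equals $(2-\omega)^2\kappa_*^2/(\kappa_*^2-1)^2$. So the largest value of $\nu$ is $(2-\omega)/(\kappa_*^2-1)$, and

$$\Phi(z,v)\ge(2-\omega+\nu)-\kappa^2\nu\ge(2-\omega)\frac{\kappa_*^2-\kappa^2}{\kappa_*^2-1}.\tag{2.5}$$

Equality can be attained. Choose the maximizing $t$, and place $r,e$ so that the eigenvectors of $M$ for $2-\omega+\nu$ and $-\nu$ are eigenvectors of $A$ for $1$ and $\kappa^2$, respectively. This proves (b); the vectors $z,v$ are independent because $\Phi(z,z)=(2-\omega)\|g(z)\|^2>0$.

For (a), put $v=x-y$. If the line $y+\mathbb Rv$ contains $0$, then $g(x)-g(y)=g(v)$, and (2.4) follows from (2.1). Otherwise $\Phi(y+\lambda v,v)$ is a rational function of $\lambda$ without real poles. It is nonnegative by (2.5), and tends to $\Phi(v,v)>0$ as $\lambda\to\infty$. Thus it has finitely many zeros. By Jensen's inequality, the left side of (2.4) minus the right side is at least $\int_0^1\Phi(y+\lambda v,v)\,d\lambda>0$. ∎

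We turn to products. Let $V_1,\dots,V_q$ be subspaces of a finite-dimensional Euclidean space $H$, with orthogonal projections $\Pi_j$ and sum $W$. Fix $0\le\gamma<1$. We call $z\to z'$ a *step of type $j$ towards $b\in V_j$* if

$$z'-z\in V_j,\qquad \|\Pi_jz'-b\|\le\gamma\|\Pi_jz-b\|.$$

Steps preserve the component in $W^\perp$. The next lemma is essentially known (cf. [13], [14]), and we include a short proof.

**Lemma 2.2.** *There are $\theta<1$ and $C$, depending only on $\gamma$ and the subspaces, such that for any sequence $z_0\to\dots\to z_k$ of steps towards $0$:*

(a) *if every type occurs, then $\|\Pi_Wz_k\|\le\theta\|\Pi_Wz_0\|$;*

(b) $\sum_{i=1}^k\|z_i-z_{i-1}\|\le C\|z_0\|$.

*Proof.* We may assume $z_0\in W$ and $\|z_0\|=1$. A step of type $j$ from $z$ lowers the squared norm by at least $(1-\gamma^2)\|\Pi_jz\|^2$. So at each step $\|\Pi_jz\|\le\varepsilon$, where $\varepsilon^2=(1-\|z_k\|^2)/(1-\gamma^2)$.

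For (a), number the types by first appearance. Put $W_l=V_1+\dots+V_l$ and $W_0=\{0\}$. The first step of type $l+1$ starts from a point $z\in z_0+W_l$ with $\|z\|\le\|z_0\|$. Hence $\|z-z_0\|\le2\|\Pi_{W_l}z_0\|$, and

$$\|\Pi_{l+1}z_0\|\le\varepsilon+2\|\Pi_{W_l}z_0\|.$$

By equivalence of norms on $W_{l+1}$, we have $\|\Pi_{W_{l+1}}z_0\|\le c(\|\Pi_{W_l}z_0\|+\|\Pi_{l+1}z_0\|)$, with one constant $c$ for all numberings. Induction on $l$ gives $1\le c'\varepsilon$, which proves (a).

For (b), use induction on $q$. Let $C'$ be a constant valid for all proper subsets of the types. Cut the sequence into successive shortest pieces containing all types, and a remainder. Each piece has length at most $C'+2$ times the norm of its first point. By (a), we can take $C=(C'+2)/(1-\theta)$. ∎

**Theorem 2.3.** *Let $z_i=z_{i-1}+\lambda_i(z_i'-z_{i-1})$, where $0\le\lambda_i\le1$ and $z_{i-1}\to z_i'$ is a step of type $j_i$ towards $b_i$, with $\|b_i\|\le\delta$. Then $\|z_k\|\le\|z_0\|+C\delta$ for all $k$. If all $\lambda_i=1$ and every type occurs infinitely often, then $\limsup\|\Pi_Wz_k\|\le C\delta$.*

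*Proof.* Choose a linear map $K_i=\Pi_{j_i}K_i\Pi_{j_i}$, of norm at most $\gamma$, that sends $\Pi_{j_i}z_{i-1}-b_i$ to $\Pi_{j_i}z_i'-b_i$. Put $M_i=I+\lambda_i(K_i-\Pi_{j_i})$. Then $\|M_i\|\le1$ and $z_i=M_iz_{i-1}+(I-M_i)b_i$. Therefore

$$z_k=M_k\cdots M_1z_0+h,\qquad h=\sum_{i=1}^kM_k\cdots M_{i+1}(I-M_i)b_i.$$

We claim that $\|h\|\le C\delta$. With the $K_i$ held fixed, $h$ is affine in each $\lambda_i$. So we may assume $\lambda_i\in\{0,1\}$, as in [6], and omit the indices with $\lambda_i=0$.

For a unit vector $v_k$, define $v_{i-1}=M_i^Tv_i$. Then $v_k\to\dots\to v_0$ is a sequence of steps towards $0$. By Lemma 2.2(b),

$$\langle h,v_k\rangle=\sum_i\langle b_i,v_i-v_{i-1}\rangle\le C\delta.$$

This proves the claim and the first assertion. Under the additional hypotheses, $\Pi_WM_k\cdots M_1z_0\to0$ by Lemma 2.2(a). ∎

## §3. Algorithms

An order $\{j_i\}$ is *admissible* if each of $1,\dots,p$ occurs infinitely often. It is *cyclic* if it repeats $1,\dots,p$. The two algorithms of [1] are as follows.

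**Block Chaotic Algorithm:**

$$x_i=Q_{j_i}(x_{i-1}).\tag{3.1}$$

**Block Asynchronous Algorithm:** Fix $\alpha_1,\dots,\alpha_p\in(0,1)$. Processor $j$ holds the last vector $y_j$ that it has read, initially $x_0$. At time $i$, with $j=j_i$,

$$x_i=\alpha_jx_{i-1}+(1-\alpha_j)Q_j(y_j),\qquad y_j:=x_i.\tag{3.2}$$

We impose no bound on the delays.

Both algorithms fit Section 2. For (3.1), take $H=\mathbb R^m$ and let $V_j$ be the range of $R_j$, so that $W^\perp=N(R)$. By (2.2), $Q_j$ makes a step of type $j$ towards $\Pi_ja_j$.

For (3.2), let $H$ be the space of states $(x,y_1,\dots,y_p)$, with squared norm

$$\|x\|^2+\sum_j\tau_j\|y_j\|^2,\qquad \tau_j=(1-\alpha_j)/\alpha_j.$$

In this norm, the orthogonal projection onto $\{x=y_j\}$ replaces both $x$ and $y_j$ by $\alpha_jx+(1-\alpha_j)y_j$. So (3.2) consists of two steps. The first, of type $j$, applies $Q_j$ to the component $y_j$. The second, of type $p+j$, is this projection, with $V_{p+j}=\{x=y_j\}^\perp$. Here $W^\perp=\{(z,\dots,z):z\in N(R)\}$.

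**Theorem 3.1.** *Let $0<\omega<2$. Let $\bar x$ be any vector, and let $\delta$ be its largest distance from the solution set of a block. For either algorithm and any order,*

$$\|x_i-\bar x\|\le C(\|x_0-\bar x\|+\delta),\tag{3.3}$$

*even if the relaxation parameter varies in $[0,\omega]$. If it equals $\omega$ and the order is admissible, then*

$$\limsup_{i\to\infty}\|x_i-\bar x-\Pi_{N(R)}(x_0-\bar x)\|\le C\delta.$$

*The constant depends only on $\omega$, the $R_j$ and the $\alpha_j$.*

*Proof.* Translate so that $\bar x=0$. Then $\|\Pi_ja_j\|\le\delta$, and we apply Theorem 2.3 in $H$. ∎

**Remark.** Solvability of the blocks is needed. The single block $\{x=1,\ x=-1\}$ gives $Q(x)=(1-\omega)x-\omega/x$, which violates (3.3).

**Theorem 3.2.** *Let $0<\omega<2$ and $\kappa_j\le\kappa_*(\omega)$ for all $j$. Fix either algorithm and an admissible order. Any two runs with $x_0-x_0'\perp N(R)$ satisfy $x_i-x_i'\to0$. If the order has period $T$, then $x_i-\bar x_i\to0$ for a $T$-periodic sequence $\{\bar x_i\}$ that depends on $x_0$ only through $\Pi_{N(R)}x_0$.*

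*Proof.* We work in $H$ and count single steps, writing $j_i$ for their types. Take two runs $z_i,z_i'$ from arbitrary states with $z_0-z_0'\in W$, and put $d_i=z_i-z_i'\in W$. Both runs are bounded by Theorem 2.3.

By Theorem 2.1(a), the map of type $j$ is nonexpansive. It strictly decreases $\|z-z'\|$ unless $\Pi_j(z-z')=0$. Hence $\|d_i\|$ converges, and compactness and continuity give

$$\Pi_{j_i}d_{i-1}\to0.\tag{3.4}$$

Suppose that $\{d_i\}$ has a cluster point $d\ne0$. Since $d\in W$, some types have $\Pi_jd\ne0$. Steps of the remaining types preserve $\langle d_i,d\rangle$, and so do not increase $\|d_i-d\|$. Start at a late index with $d_i$ close to $d$, and wait for the first step with $\Pi_jd\ne0$. That step contradicts (3.4). Thus $d_i\to0$.

For a periodic order, let $\Psi$ be the map of one period. Comparing the runs from $z_0$ and $\Psi z_0$ gives $\Psi^{k+1}z_0-\Psi^kz_0\to0$. So a cluster point $\bar z\in z_0+W$ of $\{\Psi^kz_0\}$ is fixed by $\Psi$. Its run is periodic and attracts every run that starts in $z_0+W$. ∎

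We now show what can happen above the threshold. Call (1.1) a *$\kappa$-system* if each block is either a single equation or a pair of equations with singular values $1$ and $\kappa$. Blocks may be repeated. Its *sweep* is $\Psi=Q_p\circ\dots\circ Q_1$.

**Theorem 3.3.** *Let $0<\omega<2$, $\kappa>\kappa_*(\omega)$, $d\ge1$ and $m=2d+2$. Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$. On every closed ball of $\mathbb R^m=\mathbb R^d\times\mathbb R^{d+2}$, the map $(u,w)\mapsto(F(u),0)$ is a $C^1$ limit of sweeps of $\kappa$-systems.*

The proof uses two known devices: turning a vector by many nearby projections (cf. [15]), and computing with spare coordinates, as in narrow neural networks [16].

*Proof.* Let $\mathcal S$ be the set of $C^1$ self-maps of $\mathbb R^m$ that are such limits on every ball. It is closed under composition and under local $C^1$ limits. It is also closed under conjugation by isometries and dilations, since these carry $\kappa$-systems to $\kappa$-systems.

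For affine hyperplanes $E,E'$, call $h:E\to E'$ *attainable* if $h\circ\Pi_E\in\mathcal S$. Compositions of attainable maps are attainable.

1) *Isometries.* Since $|1-\omega|<1$, repeating one equation shows that $\Pi_E\in\mathcal S$ for every hyperplane $E$.

Turn $E$ about an $(m-2)$-dimensional affine subspace $L\subset E$, through the angles $\varphi/k,2\varphi/k,\dots,\varphi$. Projecting successively onto these hyperplanes rotates $E$ through $\varphi$ and multiplies distances from $L$ by $\cos^k(\varphi/k)$. This factor tends to $1$, so the rotation is attainable. For $\varphi=\pi$ it is the reflection of $E$ in $L$. Reflections generate the isometries of $E$, and at most two rotations carry $E$ to any other hyperplane. Hence every isometry between hyperplanes is attainable.

From now on let $E=\mathbb R^{m-1}\times\{0\}$. Projecting onto a tilted hyperplane and back shows that $\operatorname{diag}(\lambda,1,\dots,1)$ is attainable on $E$ for $0\le\lambda\le1$.

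2) *An expanding map.* Let $g$ belong to $A=\operatorname{diag}(1,\kappa^2)$, and put $Q=I-\omega g$. By Theorem 2.1(b), there are $z\in\mathbb R^2$ and unit vectors $v,v'$ such that

$$(I-\omega J(z))v=\rho v',\qquad \rho>1,$$

and the line $z+\mathbb Rv$ misses $0$. The function

$$\psi(t)=v'^T\big(Q(z+tv)-Q(z)\big)$$

is smooth, with $\psi(0)=0$ and $\psi'(0)=\rho$. By (2.2), $|\psi(t)|\le|t|+2\|z\|$. Hence $\psi$ is not a polynomial.

Let $Q$ act on the first two coordinates of $\mathbb R^m$. It is smooth near the hyperplane $(z+\mathbb Rv)\times\mathbb R^{m-2}$. So its restriction to this hyperplane, followed by projection onto $(Q(z)+\mathbb Rv')\times\mathbb R^{m-2}$, is attainable. By 1), so is the self-map

$$(t_1,t_2,\dots,t_{m-1})\mapsto(\psi(t_1),t_2,\dots,t_{m-1})\tag{3.5}$$

of $E$. Conjugation by a dilation replaces $\psi(t)$ by $D\psi(t/D)$. Letting $D\to\infty$, we attain $\operatorname{diag}(\rho,1,\dots,1)$. By 1) and the singular value decomposition, every affine self-map of $E$ is now attainable.

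3) *General maps.* Write the points of $E$ as $(t,u,s)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Set $s:=0$. For $l=1,\dots,k$, perform

$$t:=\xi_l^Tu+b_l,\qquad t:=\psi(t),\qquad s:=s+tc_l,$$

with arbitrary $\xi_l,c_l\in\mathbb R^d$ and $b_l\in\mathbb R$. Finally, set $(t,u,s):=(0,s,0)$. Each operation is affine or is (3.5). After a permutation of coordinates, this proves the theorem for $F(u)=\sum_lc_l\psi(\xi_l^Tu+b_l)$.

These sums are $C^1$ dense on balls, by the argument of [17]. Indeed, differentiating $\psi(\xi^Tu+b)$ with respect to $\xi$ at $\xi=0$ puts $\psi^{(k)}(b)$ times any monomial of degree $k$ in the closed span. No derivative of $\psi$ vanishes identically, so the closed span contains all polynomials. ∎

**Corollary 3.4.** *Let $0<\omega<2$ and $\kappa>\kappa_*(\omega)$. There are a $\kappa$-system in six unknowns and a solid torus $U\subset\mathbb R^6$ that the sweep maps into its interior, with the following properties. The sweep has topological entropy at least $\log2$ on $U$. For almost every $x_0\in U$, the cyclic iteration (3.1) approaches no periodic sequence of any period.*

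*Proof.* Take $d=2$, identify $\mathbb R^2$ with $\mathbb C$, and choose a smooth $F$ with $F(u)=u^2/|u|^2$ for $|u|\ge1/4$. Use the coordinates $\vartheta=\arg u$ and $\eta=(|u|-1,w)$, and let $U=\{\|\eta\|\le1/2\}$. By Theorem 3.3, some sweep $\Psi$ lifts on $U$ to

$$(\vartheta,\eta)\mapsto(2\vartheta,0)+h(\vartheta,\eta),\qquad\vartheta\in\mathbb R.$$

Here $h$ is $2\pi$-periodic in $\vartheta$, and both its size and its Lipschitz constant are at most $1/4$ in the norm $\max(|\vartheta|,\|\eta\|)$. In particular $\Psi(U)\subset\operatorname{int}U$.

We use the standard semiconjugacy $\Theta=\lim2^{-k}\vartheta_k$, where $\vartheta_k$ is the angle after $k$ sweeps. The limit is uniform, and

$$|\Theta-\vartheta|\le1/4,\qquad\Theta(\vartheta+2\pi,\eta)=\Theta(\vartheta,\eta)+2\pi,\qquad\Theta\circ\Psi=2\Theta.$$

Thus angle doubling is a factor of $\Psi|_U$, which gives the entropy bound.

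If two points satisfy $\|\Delta\eta\|\le|\Delta\vartheta|$, so do their images, and $|\Delta\vartheta|$ grows by a factor of at least $7/4$. On the other hand, points with equal $\Theta$ have $|\Delta\vartheta_k|\le1/2$ for all $k$. So $\Theta$ is injective on each line $\eta=\text{const}$.

If the run from $x_0$ approaches a sequence of period $T$, then $2^k(2^T-1)\Theta(x_0)\to0$ modulo $2\pi$. Doubling moves small nonzero angles away from $0$, so this sequence is eventually $0$ modulo $2\pi$. Hence $\Theta(x_0)\in\pi\mathbb Q$. Each line $\eta=\text{const}$ contains only countably many such points, and Fubini's theorem completes the proof. ∎

**Remark.** The number of blocks in this construction is large, but instability begins at the same threshold with two blocks in two unknowns. Take $Q$ and $z$ from step 2). Let $\sigma$ be the reflection in a line that exchanges $z$ and $Q(z)$; its linear part is $S=I-2\hat g\hat g^T$. By (2.3),

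$$S(I-\omega J(z))=(1-\omega)S+\omega(I-\beta A)$$

is symmetric. The sweep $(\sigma Q)^2$ of the two blocks with maps $Q$ and $\sigma Q\sigma$ therefore fixes $z$, and its Jacobian there has the eigenvalue $\|I-\omega J(z)\|^2>1$.

**Remark.** Scaling $f$ and $x_0$ scales the whole run, so these examples exist with arbitrarily small inconsistency. Appending zero columns makes $m>n$, as in [1]. For (3.2) with fixed $\omega$, we have proved only that $\kappa_j\le\kappa_*(\omega)$ is sufficient.

## §4. Strongly Underrelaxed Algorithms

Let $0<\omega_k\le1$ and $\sum_{k\ge0}\omega_k=\infty$. We consider three schemes, each using $\omega_k$ in its stage $k$, and attach weights $c_j$ to each.

* **Cyclic:** a stage is one sweep of (3.1), and $c_j=1$.
* **Cyclic asynchronous:** a stage is one sweep of (3.2), and $c_j=\tau_j/(1+\sum_l\tau_l)$.
* **Randomized:** a stage is one step of (3.1), the indices are independent and uniform, and $c_j=1/p$. Here we also assume $\sum\omega_k^2<\infty$.

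Put $G=\sum_jc_jg_j$. As usual in stochastic approximation, we compare the schemes with Euler's method for $\dot x=-G(x)$.

**Lemma 4.1.** *For each scheme there are $b_k\in x_0+N(R)^\perp$ and numbers $\varepsilon_k$ such that the iterates of stage $k$, including its starting point, lie within $\varepsilon_k$ of $b_k$, and*

$$b_{k+1}=b_k-\omega_k(G(b_k)+e_k),\qquad\|e_k\|\le\varepsilon_k.\tag{4.1}$$

*In the two cyclic schemes, $\varepsilon_k\to0$ if $\omega_k\to0$, and $\sup\varepsilon_k\le C\sup\omega_k$. In the randomized scheme, $\varepsilon_k\to0$ almost surely, and $\mathbb E\sup\varepsilon_k^2\le C\sum\omega_k^2$. The constant is independent of $\{\omega_k\}$ and uniform for $x_0$ in a bounded set.*

*Proof.* The iterates are uniformly bounded by Theorem 3.1, and the $g_j$ are Lipschitz. For the cyclic scheme take $b_k=x_{kp}$ and $\varepsilon_k=O(\omega_k)$.

For the asynchronous scheme, let $b_k$ be the value of

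$$b=\Big(x+\sum_j\tau_jy_j\Big)\Big/\Big(1+\sum_j\tau_j\Big)$$

at the start of stage $k$. Let $\Delta_k$ be the distance in $H$ from that state to $(b_k,\dots,b_k)$, which is its projection onto the diagonal. By Lemma 2.2(a), the product of the $p$ averaging projections contracts the distance to the diagonal by a factor $\theta<1$. The other steps have length $O(\omega_k)$. Therefore

$$\Delta_0=0,\qquad\Delta_{k+1}\le\theta\Delta_k+O(\omega_k),$$

and all components stay within $O(\Delta_k+\omega_k)$ of $b_k$ during the stage. The projections preserve $b$, while applying $Q_j$ changes it by $-\omega_kc_jg_j(y_j)$. So we can take $\varepsilon_k=O(\Delta_k+\omega_k)$.

For the randomized scheme, the vectors $\xi_l=g_{j_{l+1}}(x_l)-G(x_l)$ are bounded martingale differences. Hence $\sum\omega_l\xi_l$ converges almost surely. Put $b_k=x_k-\sum_{l\ge k}\omega_l\xi_l$. Then $b_{k+1}=b_k-\omega_kG(x_k)$, so we can take $\varepsilon_k=O(\|x_k-b_k\|)$. Doob's inequality gives the stated bound. ∎

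**Theorem 4.2.** *Let $\kappa_j\le1+\sqrt2$ for all $j$. Then $G$ has exactly one zero $x^*$ in $x_0+N(R)^\perp$. If $\omega_k\to0$, each scheme converges to its $x^*$, almost surely in the randomized case.*

*Proof.* The component in $N(R)$ is constant and does not affect $G$, so assume $N(R)=\{0\}$. By (2.1) and Lipschitz continuity, $x^TG(x)\ge c\|x\|^2-C\|x\|$ with $c>0$. Hence $G$ has a zero $x^*$, by Brouwer's theorem. Theorem 2.1(a) with $\omega=0$ gives $(x-x^*)^TG(x)>0$ for $x\ne x^*$, so the zero is unique.

Fix $\eta>0$. The sequence $\{b_k\}$ is bounded, so there is $\sigma>0$ with $(b_k-x^*)^TG(b_k)\ge\sigma$ whenever $\|b_k-x^*\|\ge\eta$. For large $k$, the step (4.1) from such a point lowers $\|b_k-x^*\|^2$ by at least $\sigma\omega_k$, and every step is shorter than $\eta$. Since $\sum\omega_k=\infty$, the sequence then enters the ball of radius $\eta$ about $x^*$, and afterwards stays within $2\eta$ of $x^*$. ∎

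If all $\kappa_j=1$, the cyclic limit minimizes the sum of squared distances to the solution sets of the blocks, in agreement with [9]. Above $1+\sqrt2$, the field $G$ can be prescribed almost freely on a hyperplane.

**Lemma 4.3.** *Let $\kappa>1+\sqrt2$ and $d\ge2$, and let $B\subset\mathbb R^d$ be a closed ball. Every continuous $F:B\to\mathbb R^d$ is a uniform limit of positive multiples of the $u$-components of fields $\sum_jg_j(u,0)$, taken from $\kappa$-systems in the unknowns $(u,w)\in\mathbb R^d\times\mathbb R$.*

*Proof.* Let $\mathcal C$ be the set of these limits. Since blocks may be repeated, it is a closed convex cone. Let $\mu$ be an $\mathbb R^d$-valued measure on $B$ with $\int F^Td\mu\ge0$ for all $F\in\mathcal C$. By the Hahn–Banach theorem, it suffices to prove $\mu=0$. Let $g$ belong to $A=\operatorname{diag}(1,\kappa^2)$.

1) For a unit vector $e$, the equation $e^Tu=b$ gives the field $e(e^Tu-b)$. Taking $b=0$, or dividing by $|b|\to\infty$, shows that $\mathcal C$ contains $ee^Tu$ and all constant fields.

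By Theorem 2.1(b) with $\omega=0$, there are $z$ and a unit vector $v$ with $v^TJ(z)v<0$. Place this block in the plane spanned by $(e,0)$ and $(0,1)$, with $v$ along $(e,0)$ and with solution $-Dz$. It gives the field $e\,v^Tg(Dz+(e^Tu)v)$. Subtract the constant $De\,v^Tg(z)$ and let $D\to\infty$. The limit is a negative multiple of $ee^Tu$. Hence $\mu$ annihilates the constants and all fields $ee^Tu$.

2) Identify a two-dimensional subspace $L\subset\mathbb R^d$ with $\mathbb R^2$. Define an $L$-valued measure $\nu$ on $L$ by $\int h^Td\nu=\int h(\Pi_Lu)^Td\mu(u)$. For orthogonal $2\times2$ matrices $O$ and $a\in L$, blocks placed in $L$ give

$$I(O,a)=\int\big(Og(O^T(y-a))\big)^Td\nu(y)\ge0.$$

The average of $Og(O^Ty)$ over $O$ commutes with all orthogonal maps and is homogeneous of degree one. So it is a constant multiple of $y$. By 1), the average of $I(O,a)$ is zero. Since $I$ is continuous and nonnegative, it vanishes identically.

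3) As $g$ is odd, $I(O,\cdot)=0$ is a convolution equation. The tempered distribution $g$ is homogeneous and smooth off the origin, and so is its Fourier transform $\mathcal Fg$ [18, Theorems 7.1.16 and 7.1.18]. Thus

$$\mathcal F\nu(\zeta)^T\,O\,\mathcal Fg(O^T\zeta)=0,\qquad\zeta\ne0.\tag{4.2}$$

For $\eta\neq0$ write $\mathcal Fg(\eta)=h_1(\eta)\eta+h_2(\eta)\eta^\perp$, where $\eta^\perp$ is $\eta$ turned through $\pi/2$.

Neither $h_1$ nor $h_2$ vanishes identically. Otherwise the divergence or the curl of $g$ would have Fourier transform supported at $0$. It would then be a bounded polynomial, hence constant. But by (2.3), the trace of $J$ is $1+\kappa^2$ on one coordinate axis and $1+\kappa^{-2}$ on the other, and $J$ is symmetric on the axes and nowhere else.

For $\|\eta\|=\|\zeta\|$, the rotation and the reflection that send $\eta$ to $\zeta$ turn (4.2) into

$$h_1(\eta)\,\mathcal F\nu(\zeta)^T\zeta\pm h_2(\eta)\,\mathcal F\nu(\zeta)^T\zeta^\perp=0.$$

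Both terms therefore vanish. By homogeneity, each of $h_1,h_2$ is nonzero somewhere on this circle. Hence $\Pi_L\mathcal F\mu(\zeta)=\mathcal F\nu(\zeta)=0$. This holds for every $\zeta\neq0$ and every plane $L$ containing it, so $\mu=0$. ∎

**Theorem 4.4.** *Let $\kappa>1+\sqrt2$. There are a $\kappa$-system in three unknowns and a nonempty open set $U_0$ with the following properties.*

(a) *For the cyclic scheme, and for the cyclic asynchronous scheme with $\alpha_1=\dots=\alpha_p$, there is $\bar\omega>0$ such that, whenever $x_0\in U_0$ and all $\omega_k\le\bar\omega$, the iterates wind infinitely often about a fixed line at distance at least $1/4$ from it.*

(b) *For the randomized scheme and $x_0\in U_0$, the same happens with probability tending to $1$ as $\sum\omega_k^2\to0$.*

*Proof.* In each of these schemes, $G$ is a positive multiple of $\sum g_j$. Write $G=(G',G'')$ for its $u$- and $w$-components. Apply Lemma 4.3 with $d=2$ and

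$$F(u)=(\|u\|^2-1)u-u^\perp,\qquad\|u\|\le2.$$

For a close enough approximation and a small $h>0$, the following hold on $U=\{1/2\le\|u\|\le2,\ |w|\le h\}$:

$$u^TG'<0\ \text{ if }\|u\|=\tfrac12,\qquad u^TG'>0\ \text{ if }\|u\|=2,\qquad (u^\perp)^TG'<0\ \text{ throughout}.$$

Add enough copies of the equation $w=0$ to make $wG''>0$ on the faces $|w|=h$. This does not change $G'$.

By compactness, the inequalities for the faces hold with a uniform margin near those faces, and the third inequality holds with a uniform margin on $U$. A step (4.1) changes $\|u\|^2$ by $-2\omega_k(u^TG'+O(\varepsilon_k+\omega_k))$, and similarly for $w^2$. So there is $\varepsilon>0$ with the following property. If $b_k\in U$ and $\omega_k,\varepsilon_k\le\varepsilon$, the step moves away from every nearby face and is too short to reach any other. It also increases the polar angle of $u$ by at least $c\,\omega_k$, for a fixed $c>0$.

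Let $U_0$ be an open ball whose closure lies in the interior of $U$. Decrease $\varepsilon$ below $1/4$ and below the distance from $U_0$ to the boundary of $U$. If $x_0\in U_0$ and all $\omega_k,\varepsilon_k\le\varepsilon$, then all $b_k$ lie in $U$ and their polar angle tends to infinity. The iterates follow within distance $\varepsilon$. The bounds in Lemma 4.1, with Markov's inequality in case (b), complete the proof. ∎

**Remark.** The randomized scheme is stochastic gradient descent on the losses $\frac12\|R_j^Tx-f_j\|^2$, with the stochastic Polyak step multiplied by a vanishing factor. This is the method whose bias is studied in [10, §4]. Theorems 4.2 and 4.4 show that, even for least squares, a biased limit is guaranteed to exist only up to block condition number $1+\sqrt2$.
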